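# CONTROLLABILITY OF NETWORKED SYSTEMS BY PLACEMENT OF NODES WITH DISTINCT GAINS OR MASSES

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether $N$ given heterogeneous nodes can be arranged on a given directed, weighted network so that the resulting system is controllable. The network has $p$ leaders, from which every node can be reached. The nodes have state matrices $A_0+a_iH$, where the inner coupling $H$ acts through the input matrix and leaves no mode fixed. It is shown that a controllable placement exists on every such network with positive edge weights if and only if at least $N-p$ of the gains $a_i$ are distinct. No genericity is assumed. If all gains are distinct, at least $p!\,(p+1)^{N-p}$ placements are controllable, for almost all real weights, and for all weights when shortest paths are unique. This bound is attained. Controllable placements are also obtained for distinct masses under diffusive coupling, and for weights of any sign when all nodes lie within distance two of the leaders. With repeated gains the existence problem is NP-complete. Examples illustrate the results.

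## 1. Introduction

Controllability, in the sense of Kalman [9], is the ability to steer a system between any two states. For a networked system it depends on the topology, on the dynamics of the nodes, and on the way the two are matched. When the nodes are identical there is only one way to match them. When they are different, the same $N$ nodes and the same topology give up to $N!$ systems, of which some may be controllable and others not.

Earlier results are mainly of two kinds. The first kind tests a system that has already been assembled. Tanner [15] gave conditions for leader–follower networks, and Hara et al. [7] treated identical single-input single-output nodes. Identical multi-input multi-output nodes were studied by Wang et al. [17], Hao et al. [6], and Xue and Roy [19]. For heterogeneous nodes, Xiang et al. [18] obtained algebraic conditions. Ajayakumar and George [1] gave a test, under structural hypotheses, in terms of the matrices $A_i+\lambda_iH$, where the $\lambda_i$ are the eigenvalues of the topology. Thomas et al. [16] allowed unequal node dimensions.

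The second kind treats parameters as free, following Lin [11]. Cowan et al. [4] observed that generic self-dynamics make a network controllable from a single suitably attached input. C. Zhao et al. [21] studied randomly distributed node types on networks with generic weights. B. Zhao et al. [20] gave graph conditions for heterogeneous multi-agent networks, and Peruzzo et al. [12] obtained structural controllability by enlarging the local dynamics.

The test in [1] pairs each node with an eigenvalue of the topology, so its outcome can change when two nodes are exchanged. This suggests a question which does not appear to have been studied: *if the nodes and the weighted network are both prescribed, is some arrangement of the nodes controllable?* Generic results do not answer it, since all $N!$ arrangements might lie in the exceptional set.

For nodes that differ by a local feedback gain and satisfy Assumption (A) below, Theorem 4.2 determines exactly which collections of nodes can be placed controllably on every accessible network with positive weights. Theorem 4.3 gives a sharp lower bound on the number of controllable placements when shortest paths are unique, and the same bound for almost all weights on any accessible graph. Theorem 4.4 treats distinct masses under diffusive coupling. Some restriction on the kind of heterogeneity is unavoidable, by Example 3.

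The closest earlier result is Alon's theorem on additive Latin transversals [3]. It says that distinct elements of a prime field, fewer in number than its order, can be added to as many prescribed elements in an order that makes the sums distinct. Its real analogue is the placement problem for a star with self-loops. We use Alon's polynomial method [2, 3] in the form given by Karasev and Petrov [10], and we evaluate symmetrized sums as in the theory of divided symmetrization [13, 14]. The new steps are to find the leading form of the Kalman determinant of an arbitrary accessible network, and to show that a multiple of it survives symmetrization in the cases above.

Section 2 collects the tools and Section 3 states the problem. Section 4 contains the results, first for general and then for special topologies. Section 5 lists what remains open.

## 2. Preliminaries

We write $e_i$ for the $i$th unit row vector, $\mathbf 1$ for the all-ones column, and $\otimes$ for the Kronecker product. For $a=(a_1,\dots,a_M)$, an $M\times M$ matrix $X$ and a column $v$, put
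$$\Delta(a)=\prod_{j<i}(a_i-a_j),\qquad \mathcal K(X,v)=\det[v,Xv,\dots,X^{M-1}v].$$
The pair $(X,v)$ is controllable exactly when $\mathcal K(X,v)\ne0$. The definition gives
$$
\begin{gathered}
\mathcal K(TXT^{-1},Tv)=\det T\cdot\mathcal K(X,v),\qquad \mathcal K(tX,v)=t^{\binom M2}\mathcal K(X,v),\\
\mathcal K(\operatorname{diag}(a),v)=\Delta(a)\,v_1\cdots v_M .
\end{gathered}\tag{2.1}
$$

**Lemma 2.1** ([8]). *A pair $(F,G)$ is uncontrollable if and only if $F$ has a complex left eigenvector $\nu$ with $\nu G=0$.*

**Lemma 2.2** ([10, Theorem 4]). *Let $S\subset\mathbb R$ have $s$ elements and let $\chi(z)=\prod_{\alpha\in S}(z-\alpha)$. If the polynomial $f(a_1,\dots,a_M)$ has degree at most $M(s-1)$, then its coefficient of $(a_1\cdots a_M)^{s-1}$ equals*
$$\sum_{a\in S^M}\frac{f(a)}{\chi'(a_1)\cdots\chi'(a_M)}.$$

**Lemma 2.3.** *Let $\deg f\le\binom M2$, let $S\subset\mathbb R$ have $M$ elements, and put*
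$$\kappa(f)=\sum_a\frac{f(a)}{\Delta(a)},$$
*where $a$ runs over the $M!$ orderings of $S$. Then $\kappa(f)$ depends neither on $S$ nor on the terms of $f$ of degree below $\binom M2$. In particular, if $\kappa(f)\neq0$, then every such $S$ has an ordering at which $f\ne0$.*

*Proof.* Apply Lemma 2.2 to $f\Delta$. Only orderings of $S$ contribute, and for these $\prod_i\chi'(a_i)=(-1)^{\binom M2}\Delta(a)^2$. So $(-1)^{\binom M2}\kappa(f)$ is the coefficient of $(a_1\cdots a_M)^{M-1}$ in $f\Delta$. ∎

**Lemma 2.4.** *Let $W=[w_{ij}]$ be a matrix whose graph, with an edge $j\to i$ when $w_{ij}\neq0$, has no loops or directed cycles. If the $a_i$ are distinct, then*
$$\mathcal K(\operatorname{diag}(a)+W,v)=\Delta(a)\prod_{i=1}^M\ \sum_{j_0\to\cdots\to j_r=i}v_{j_0}\prod_{l=0}^{r-1}\frac{w_{j_{l+1}j_l}}{a_i-a_{j_l}},$$
*where the sum is over all directed paths ending at $i$, including the one with $r=0$.*

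*Proof.* Let $T_{ij}$ be the sum of $\prod_{l<r}w_{j_{l+1}j_l}/(a_i-a_{j_l})$ over the paths from $j$ to $i$. In a topological order $T$ is unit triangular, so $\det T=1$. Splitting off the first edge of each path gives $(a_i-a_j)T_{ij}=\sum_lT_{il}w_{lj}$. Thus $T(\operatorname{diag}(a)+W)=\operatorname{diag}(a)T$, and (2.1) gives the formula. ∎

**Lemma 2.5.** *Let $X=\begin{bmatrix}\tau&r\\ c&X'\end{bmatrix}$ have order $M\ge2$, with $\tau$ scalar, and let $v=\begin{bmatrix}v_1\\ v'\end{bmatrix}$. If $\tau\to\infty$ with all other entries fixed, then*
$$(-\tau)^{1-M}\,\mathcal K(X,v)\to v_1\,\mathcal K(X',v').$$

*Proof.* Since $X/\tau\to e_1^Te_1$, for large $\tau$ the matrix $X$ has a simple eigenvalue $\mu$ with $\mu/\tau\to1$, and a corresponding left eigenvector $(1,\epsilon)$ with $\epsilon\to0$. The change of basis $\begin{bmatrix}1&\epsilon\\0&I\end{bmatrix}$ turns $X$ and $v$ into
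$$\begin{bmatrix}\mu&0\\ c&X''\end{bmatrix},\quad \begin{bmatrix}\tilde v_1\\ v'\end{bmatrix},\qquad\text{where } X''=X'-c\epsilon,\quad \tilde v_1=v_1+\epsilon v'.$$
In the new Kalman matrix, subtract from each column $\mu$ times the preceding one, working from the last column to the second. This gives
$$\mathcal K(X,v)=\tilde v_1\,\mathcal K\big(X'',\ c\tilde v_1+(X''-\mu I)v'\big).$$
The last determinant is homogeneous of degree $M-1$ in its second argument. Divide by $(-\mu)^{M-1}$ and pass to the limit. ∎

## 3. Model formulation

We use the model of [1],
$$\dot x_i=A_ix_i+\sum_{j=1}^Nc_{ij}Hx_j+d_iBu_i,\qquad i=1,\dots,N,\tag{3.1}$$
with $x_i\in\mathbb R^n$, $u_i\in\mathbb R^m$ and $d_i\in\{0,1\}$. With $C=[c_{ij}]\in\mathbb R^{N\times N}$ and $D=\operatorname{diag}(d_1,\dots,d_N)$, its state and input matrices are
$$F=\operatorname{blockdiag}\{A_1,\dots,A_N\}+C\otimes H,\qquad G=D\otimes B.$$

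There is an edge $j\to i$ of weight $c_{ij}$ when $i\ne j$ and $c_{ij}\neq0$. The $p$ nodes with $d_i=1$ are the *leaders*, where $1\le p<N$. The other $M=N-p$ nodes are the *followers*, numbered $1,\dots,M$. Accordingly,
$$C=\begin{bmatrix}C_f&C_l\\ *&*\end{bmatrix},\qquad C_f\in\mathbb R^{M\times M},\quad C_l\in\mathbb R^{M\times p}.$$
The topology is *accessible* if every follower is reached by a directed path from some leader. This is clearly necessary for controllability. The topology is *positive* if all edge weights are positive. The diagonal of $C$ is unrestricted, so adjacency matrices and negatives of Laplacians are both included.

Except in Theorem 4.4 and Example 3, the nodes have the form
$$A_i=A_0+a_iH,\qquad a_i\in\mathbb R,\tag{3.2}$$
and satisfy the following condition.

**Assumption (A).** $H=BE$ for some $E\in\mathbb R^{m\times n}$, and no complex number is an eigenvalue of $A_0+\lambda H$ for all real $\lambda$.

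Thus $a_i$ is the gain of a local feedback from the output $Ex_i$. For $m=1$, the eigenvalue condition says that $(A_0,B,E)$ is minimal. Scalar nodes with different decay rates are covered, and so are oscillators with different natural frequencies.

A *stock* is a list $\alpha_1,\dots,\alpha_N$ of real numbers. A *placement* is a permutation $\pi$, which sets $a_i=\alpha_{\pi(i)}$. It is called controllable if the resulting system (3.1) is controllable. The placement is the only thing to be chosen.

## 4. Main Results

### 4.1 Placement in a General Network Topology

We first reduce controllability to the nonvanishing of one polynomial in the follower gains $a=(a_1,\dots,a_M)$. For $\beta\in\mathbb R^p$ put
$$b=C_l\beta,\qquad k(a)=\mathcal K(C_f+\operatorname{diag}(a),\,b).$$
Unless stated otherwise, $\beta=\mathbf 1$. The next lemma is essentially known: see [7] for single-input nodes and [19] for diagonalizable topologies.

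**Lemma 4.1.** *Under (A), the system (3.1)–(3.2) is controllable if and only if $(C_f+\operatorname{diag}(a),C_l)$ is controllable. Hence $k(a)\neq0$ is sufficient for controllability, and it is also necessary if $b$ spans the column space of $C_l$.*

*Proof.* Let $X=C+\operatorname{diag}(a_1,\dots,a_N)$, so that $F=I\otimes A_0+X\otimes H$. The left eigenvectors $\nu$ of $X$ with $\nu D=0$ are the vectors $(\eta,0)$, where $\eta$ is a left eigenvector of $C_f+\operatorname{diag}(a)$ and $\eta C_l=0$. By Lemma 2.1, it suffices to show that such a $\nu$ exists exactly when $(F,G)$ is uncontrollable.

Suppose $\nu X=\lambda\nu$ and $\nu D=0$, with $\nu\ne0$. For any left eigenvector $\xi$ of $A_0+\lambda H$, the vector $\nu\otimes\xi$ is a left eigenvector of $F$ annihilated by $G$.

Conversely, take a left eigenvector of $F$ annihilated by $G$, with eigenvalue $\mu$. Arrange its blocks as the rows of an $N\times n$ matrix $Y\neq0$. Then
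$$YA_0+X^TYH=\mu Y,\qquad DYB=0.$$
By (A), $R=\mu I-A_0-\lambda H$ is invertible for some $\lambda$. With $Z=YH$ we get $Y=(X^T-\lambda I)ZR^{-1}$. Hence $Z\ne0$ and
$$Z=(X^T-\lambda I)ZR^{-1}H,\qquad DZ=DYBE=0.$$
The column space $V$ of $Z$ therefore satisfies $V\subseteq(X^T-\lambda I)V$, and equality holds by dimension. So $V$ is a nonzero $X^T$-invariant subspace of $\ker D$. An eigenvector of $X^T$ in $V$ gives the required $\nu$. ∎

Now let the topology be accessible. Let $h_i+1$ be the distance from the set of leaders to follower $i$, and put $h=\sum_ih_i$. Let $\mathcal P_i$ be the nonempty set of follower paths $P=(j_0\to\cdots\to j_{h_i}=i)$ with $h_{j_l}=l$ for all $l$. These are the shortest paths from the leaders to $i$, with the leader removed. Define
$$c_P=b_{j_0}\prod_{l=0}^{h_i-1}c_{j_{l+1}j_l},\qquad g_i(a)=\sum_{P\in\mathcal P_i}c_P\prod_{j\in P,\ j\ne i}\frac1{a_i-a_j}.$$
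The leading form of $k$ depends only on these paths.

**Theorem 4.1.** *For an accessible topology with real weights and any $\beta$, the polynomial $k$ has degree at most $\binom M2-h$. Its homogeneous part of that degree is*
$$k_0=\Delta\, g_1g_2\cdots g_M .$$

*Proof.* Let $T=\operatorname{diag}(t^{h_1},\dots,t^{h_M})$. Then $\det T=t^h$. Also $Tb=b$, because $b_i=0$ when $h_i>0$. We have
$$t^{-1}T\big(C_f+t\operatorname{diag}(a)\big)T^{-1}=\operatorname{diag}(a)+\big[t^{h_i-h_j-1}c_{ij}\big].$$
If $c_{ij}\ne0$, then $h_i\le h_j+1$. So as $t\to\infty$ the right side tends to $\operatorname{diag}(a)+W$, where $W$ keeps the entries $c_{ij}$ with $h_i=h_j+1$ and is zero elsewhere. By (2.1), for every $a$,
$$t^{\,h-\binom M2}\,k(ta)\to\mathcal K(\operatorname{diag}(a)+W,b).$$
This proves the degree bound and identifies $k_0$ with the limit. Lemma 2.4 evaluates it. ∎

We can now prove the main necessary and sufficient condition.

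**Theorem 4.2.** *Assume (A). A stock has a controllable placement on every accessible positive topology with $N$ nodes and $p$ leaders if and only if it contains at least $N-p$ distinct values.*

*More precisely, on any such topology, any $N-p$ distinct values can be assigned to the followers in an order that makes the system controllable, whatever the gains of the leaders are.*

*Proof.* **(Necessity.)** Give each follower one edge of weight $1$ from node $N$, and let all other entries of $C$ be zero. If the stock has fewer than $M$ distinct values, then in any placement $a_i=a_j$ for two followers $i\ne j$. The vector $e_i-e_j$ is a left eigenvector of $\operatorname{diag}(a)$ with $(e_i-e_j)C_l=0$. By Lemma 4.1 the system is uncontrollable.

**(Sufficiency.)** Let $q=\prod_ia_i^{h_i}$. By Theorem 4.1, $\deg(qk)\le\binom M2$. Lemma 2.3 gives
$$\kappa(qk)=\kappa(qk_0)=\sum_a\ \prod_{i=1}^M\ \sum_{P\in\mathcal P_i}c_P\prod_{j\in P,\ j\neq i}\frac{a_i}{a_i-a_j},\tag{4.1}$$
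where $a$ runs over the orderings of any $M$-element set $S$.

Choose $S=\{t,t^2,\dots,t^M\}$ with $t>1$. Its orderings are $a_i=t^{\sigma(i)}$ for permutations $\sigma$ of the followers. As $t\to\infty$, the ratio $a_i/(a_i-a_j)$ tends to $1$ if $\sigma(j)<\sigma(i)$, and to $0$ otherwise. Since (4.1) does not depend on $t$,
$$\kappa(qk)=\sum_\sigma\ \prod_{i=1}^M\ \sum_{\substack{P\in\mathcal P_i\\ \sigma(j)\le\sigma(i)\text{ for all }j\in P}}c_P.\tag{4.2}$$
Every $c_P$ is positive, so every term is nonnegative. If $\sigma$ ranks the followers by nondecreasing $h_i$, all paths qualify and the term is positive. Hence $\kappa(qk)>0$.

By Lemma 2.3, every set of $M$ distinct values has an ordering with $k(a)\ne0$. Lemma 4.1 completes the proof. ∎

**Remark 4.1.** The proof uses only that, for each $i$, the numbers $c_P$ with $P\in\mathcal P_i$ are nonzero and of one sign. Edges on no shortest path may have arbitrary real weights.

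**Example 1.** Take oscillators with
$$A_0=\begin{bmatrix}0&1\\0&0\end{bmatrix},\qquad H=\begin{bmatrix}0&0\\1&0\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix}.\tag{4.3}$$
Let $C$ be the adjacency matrix of the undirected cycle with vertices in the order $4,1,3,2$, and let node $4$ be the leader. Then:

- (A) holds, $b=(1,1,0)^T$ and $(h_1,h_2,h_3)=(0,0,1)$.
- $k(a)=(a_2-a_1)(2a_3-a_1-a_2)$, so identical oscillators are uncontrollable.
- Formula (4.2) gives $\kappa(a_3k)=6$.
- With follower gains $-1,-2,-3$, the two orders with $a_3=-2$ are uncontrollable and the other four are controllable.

The next theorem counts the controllable placements. The weights may have either sign.

**Theorem 4.3.** *Assume (A), and fix an accessible graph with $N$ nodes and $p$ leaders. There is a nonzero polynomial $\Theta$ in the edge weights, depending only on the graph and its leaders, with the following properties.*

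1. *If $\Theta\ne0$ at the given weights, then for every diagonal of $C$ and every stock of $N$ distinct values, at least*
$$p!\,(p+1)^{N-p}$$
*placements are controllable.*
2. *If each follower has a unique shortest path from the set of leaders, then $\Theta\ne0$ for all nonzero edge weights.*

*Proof.* For each follower $i$ with $h_i>0$, choose as its parent an in-neighbour $j$ with $h_j=h_i-1$. Following parents defines a path $P_i\in\mathcal P_i$. Put
$$q=\prod_i\ \prod_{j\in P_i,\ j\ne i}(a_i-a_j),$$
which is homogeneous of degree $h$. Let $\mathcal U$ be the space of real polynomials of degree at most $p$ in each of $a_1,\dots,a_M$. Its dimension is $(p+1)^M$. Define a bilinear form on $\mathcal U$ by
$$\langle\phi,\psi\rangle=\text{the coefficient of }(a_1\cdots a_M)^{N-1}\text{ in }\phi\,\psi\,q\,k_0\,\Delta .$$
Let $\Theta$ be its determinant in the monomial basis. This is a polynomial in the edge weights.

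We first prove statement 1. Let $S$ be the set of values in the stock. Let $\Omega$ be the set of $a\in S^M$ with distinct coordinates and $k(a)\neq0$. Each point of $\Omega$ extends to $p!$ controllable placements, so it suffices to show that $|\Omega|\ge(p+1)^M$.

Suppose not. Then some nonzero $\phi\in\mathcal U$ vanishes on $\Omega$. Let $\phi_0$ be its leading homogeneous part, of degree $r$. For homogeneous $\psi\in\mathcal U$ of degree $Mp-r$, the polynomial $\phi\psi qk\Delta$ vanishes on all of $S^M$. Its degree is at most $Mp+2\binom M2=M(N-1)$, and its part of that degree is $\phi_0\psi qk_0\Delta$. Lemma 2.2 gives $\langle\phi_0,\psi\rangle=0$. For homogeneous $\psi$ of any other degree, the same equality holds by comparing degrees. So the form is degenerate and $\Theta=0$, a contradiction.

Next we show that $\Theta\neq0$ whenever $qk_0=c\Delta$ for a constant $c\ne0$. Given a nonzero $\phi\in\mathcal U$, take
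$$\psi=(a_1\cdots a_M)^p\,\phi(1/a_1,\dots,1/a_M)\in\mathcal U.$$
On the complex torus $|a_1|=\dots=|a_M|=1$,
$$\psi=(a_1\cdots a_M)^p\,\overline\phi,\qquad \Delta=(-1)^{\binom M2}(a_1\cdots a_M)^{M-1}\,\overline\Delta .$$
Since $N-1=p+M-1$, the number $\langle\phi,\psi\rangle$ is $\pm c$ times the mean of $|\phi\Delta|^2$ over the torus. This is nonzero, so the form is nondegenerate.

If shortest paths are unique, Theorem 4.1 gives $qk_0=\Delta\prod_ic_{P_i}$ with every $c_{P_i}\neq0$. This proves statement 2. For a general graph, the same identity holds when we substitute $1$ for the weights of the parent edges and of the edges leaving leaders, and $0$ for all other weights. Hence $\Theta$ is not the zero polynomial. ∎

The following example shows that the bound is attained for all $N$ and $p$.

**Example 2.** Let $c_{ij}=1$ for followers $j<i$, let $c_{iN}=1$ for every follower $i$, and let all other entries of $C$ be zero. This topology is positive and its shortest paths are unique. Take the stock $1,2,\dots,N$.

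- By Lemma 2.4,
$$k(a)=\Delta(a)\prod_i\prod_{j<i}\Big(1+\frac1{a_i-a_j}\Big)=\prod_{j<i}(a_i-a_j+1).$$
Shifted products of this kind also occur in the proof of Dyson's identity in [10].
- By Lemma 4.1, a placement is controllable exactly when the following holds: whenever two consecutive integers both go to followers, the smaller goes to the follower of smaller index.
- The values of the leaders cut the remaining values into $p+1$ runs of consecutive integers, of lengths $r_0,\dots,r_p\ge0$. Each run must be placed in increasing order.

The number of controllable placements is therefore
$$p!\sum_{r_0+\dots+r_p=M}\frac{M!}{r_0!\cdots r_p!}=p!\,(p+1)^{N-p}.$$
With one leader, only $2^{N-1}$ of the $N!$ placements are controllable. If the followers receive $1,\dots,M$, exactly one order works.

We next consider heterogeneity that is not of the form (3.2). Keep $H$ and $B$ as in (4.3), and let
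$$A_i=\begin{bmatrix}0&a_i\\0&0\end{bmatrix},\qquad a_i>0.\tag{4.4}$$
The two states of node $i$ are the position and momentum of a mass $1/a_i$. Call a positive topology *diffusive* if all row sums of $C$ are at most zero. Networks of springs are of this kind.

**Theorem 4.4.** *Consider the nodes (4.4) on an accessible diffusive topology. Any $N-p$ distinct positive masses can be assigned to the followers in an order that makes the system controllable, whatever the positive masses of the leaders are.*

*Proof.* With $\Lambda=\operatorname{diag}(a_1,\dots,a_N)$, the system reads $\dot y=\Lambda z$, $\dot z=Cy+Du$. If it is uncontrollable, Lemma 2.1 gives $(\eta,\zeta)\ne0$ with
$$\zeta C=\mu\eta,\qquad \eta\Lambda=\mu\zeta,\qquad \zeta D=0.$$
Since $\Lambda$ is invertible, $\zeta=(\zeta_f,0)\neq0$. The equation $\zeta C\Lambda=\mu^2\zeta$ shows that $\zeta_f$ is a left eigenvector of $C_f\operatorname{diag}(a)$ with $\zeta_fC_l=0$. Put $Q=-C_f$ and $b=C_l\mathbf 1$. The system is thus controllable whenever
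$$k_{Q,b}(a)=\mathcal K(Q\operatorname{diag}(a),b)\ne0.$$
This polynomial is homogeneous of degree $\binom M2$. By Lemma 2.3 it suffices to prove that $\kappa(k_{Q,b})>0$.

The pair $(Q,b)$ has two properties:

1. $Q_{ij}\le0$ for $i\ne j$, and $Q\mathbf 1\ge b\ge0$ entrywise.
2. Every index is reached from the support of $b$ by a directed path in the graph of $Q$.

They imply $Q_{ii}\ge b_i+\sum_{j\neq i}|Q_{ij}|>0$. We prove $\kappa(k_{Q,b})>0$ for all such pairs by induction on $M$. For $M=1$ it equals $b_1>0$.

For $M\ge2$, eliminate an index $i$ by setting
$$Q^{(i)}_{jl}=Q_{jl}-\frac{Q_{ji}Q_{il}}{Q_{ii}},\qquad b^{(i)}_j=b_j-\frac{Q_{ji}b_i}{Q_{ii}}\qquad(j,l\ne i).$$
Off-diagonal entries of $Q$ do not increase, and entries of $b$ do not decrease. Moreover,
$$(Q^{(i)}\mathbf 1)_j=(Q\mathbf 1)_j-\frac{Q_{ji}}{Q_{ii}}(Q\mathbf 1)_i\ge b^{(i)}_j.$$
So property 1 is inherited. A path $l\to i\to j$ becomes an edge $l\to j$. If $b_i>0$ and $i\to j$, then $b_j^{(i)}>0$. So property 2 is inherited as well.

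Write $a=(a_1,a')$, and let $R$ be the identity matrix with its first column replaced by that of $Q/Q_{11}$. Then $\det R=1$ and
$$R^{-1}Q\operatorname{diag}(a)R=\begin{bmatrix}Q_{11}a_1+*&*\\ *&Q^{(1)}\operatorname{diag}(a')\end{bmatrix},\qquad R^{-1}b=\begin{bmatrix}b_1\\ b^{(1)}\end{bmatrix},$$
where the starred entries do not depend on $a_1$. By Lemma 2.5,
$$\lim_{a_1\to\infty}\frac{k_{Q,b}(a)}{\Delta(a)}=b_1\,Q_{11}^{M-1}\,\frac{k_{Q^{(1)},b^{(1)}}(a')}{\Delta(a')}.$$
The ratio $k_{Q,b}/\Delta$ is unchanged when the indices of $Q$, $b$ and $a$ are relabelled together. Hence the corresponding formula holds for every index $i$.

In the sum defining $\kappa(k_{Q,b})$, let one element of $S$ tend to infinity, and group the orderings by the index that receives it. This gives
$$\kappa(k_{Q,b})=\sum_{i=1}^Mb_i\,Q_{ii}^{M-1}\,\kappa\big(k_{Q^{(i)},b^{(i)}}\big).$$
Since $b\ge0$ and $b\ne0$, the sum is positive by induction. ∎

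In particular, any $N$ distinct masses can be placed on any connected network of springs so that a force at one prescribed node controls all of them. The next example shows that there is no such theorem for arbitrary distinct nodes.

**Example 3.** Keep $H$ and $B$ as in (4.3). For distinct numbers $a_1,\dots,a_N$, with $N\ge3$, let
$$A_i=\begin{bmatrix}0&1\\1-a_i&-1-a_i\end{bmatrix}.$$
Let $-C$ be the Laplacian of the undirected star with unit weights, whose centre is the leader. Then:

- Every pair $(A_i,B)$ is controllable.
- The characteristic polynomials are $(s+1)(s+a_i)-1$, so the nodes have pairwise disjoint spectra.
- The vector $\xi_i=(a_i,1)$ satisfies $\xi_i(A_i-H)=-\xi_i$ and $\xi_iH=(1,0)$.

Hence $e_1\otimes\xi_1-e_2\otimes\xi_2$ is a left eigenvector of $F$ annihilated by $G$. This holds in every placement, so none is controllable.

### 4.2 Placement in Special Network Topologies

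With weights of both signs, the sum (4.2) can vanish. When all followers are close to the leaders, a different multiplier avoids the cancellation.

**Theorem 4.5.** *Assume (A), and suppose that every follower is at distance at most two from the set of leaders. For arbitrary real weights, any $N-p$ distinct values can be assigned to the followers in an order that makes the system controllable.*

*Proof.* Let $V_0$ and $V_1$ be the sets of followers with $h_i=0$ and $h_i=1$, so that $h=|V_1|$. The rows of $C_l$ indexed by $V_0$ are nonzero, so we can choose $\beta$ with $b_j\neq0$ for all $j\in V_0$. Then
$$g_j=b_j\quad(j\in V_0),\qquad g_i=\sum_{j\in V_0}\frac{c_{ij}b_j}{a_i-a_j}\quad(i\in V_1).$$
The polynomial $\prod_{i\in V_1}\sum_{j\in V_0}c_{ij}b_jz_j$ is a product of nonzero linear forms. It therefore has a monomial $\prod_jz_j^{\gamma_j}$ with coefficient $\omega\neq0$. Put $q=\prod_{j\in V_0}a_j^{\gamma_j}$, which has degree $h$. By Theorem 4.1 and Lemma 2.3,
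$$\kappa(qk)=(-1)^h\Big(\prod_{j\in V_0}b_j\Big)\sum_{\rho:V_1\to V_0}J(\rho)\prod_{i\in V_1}c_{i\rho(i)}b_{\rho(i)},$$
where
$$J(\rho)=\sum_a\ \prod_{j\in V_0}\frac{a_j^{\gamma_j}}{\prod_{i\in\rho^{-1}(j)}(a_j-a_i)}.$$

Let $r_j=|\rho^{-1}(j)|$. Fix the set of values given to each group $\{j\}\cup\rho^{-1}(j)$, and sum over the orders within the groups. By the one-variable case of Lemma 2.2, group $j$ contributes the factor $0$ if $\gamma_j<r_j$, and the factor $r_j!$ if $\gamma_j=r_j$.

Since $\sum_j\gamma_j=\sum_jr_j$, it follows that $J(\rho)=0$ unless $r_j=\gamma_j$ for all $j$. In that case there are $M!/\prod_j(\gamma_j+1)!$ ways to give sets of values to the groups, so $J(\rho)=M!/\prod_j(\gamma_j+1)$. Therefore
$$\kappa(qk)=(-1)^h\,\omega\,M!\prod_{j\in V_0}\frac{b_j}{\gamma_j+1}\ne0 .$$
Lemmas 2.3 and 4.1 complete the proof. ∎

The real analogue of Alon's theorem [3] is the diagonal case of the following corollary.

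**Corollary 1.** *For any real $M\times M$ matrix $Q$, any $M$ distinct real numbers have an ordering $a$ for which $(Q+\operatorname{diag}(a),\mathbf 1)$ is controllable. If $Q$ is symmetric, then $Q+\operatorname{diag}(a)$ has $M$ distinct eigenvalues for this ordering.*

*Proof.* Apply Theorem 4.5 and Lemma 4.1 to scalar nodes, with $p=1$, $C_f=Q$ and $C_l=\mathbf 1$. A symmetric matrix with a cyclic vector has simple eigenvalues. ∎

On trees, the controllable placements of an arbitrary stock can be described exactly. The description shows that repeated values make the problem hard.

**Theorem 4.6.** *Assume (A). Let the topology be a tree directed away from its only leader, with $c_{ii}=0$ for all $i$. A placement is controllable if and only if any two followers with equal gains lie on a common directed path. Deciding whether such a placement exists is NP-complete for scalar nodes, unit weights and integer stocks.*

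*Proof.* By Lemma 2.4, $k(a)$ is a nonzero constant times the product of $a_i-a_j$ over the pairs of followers that lie on no common directed path. This polynomial identity holds for distinct $a_i$, and hence for all $a$. Lemma 4.1 gives the first statement, and membership in NP follows.

For hardness we use 3-Partition, which is strongly NP-complete [5]. An instance consists of positive integers $L,s_1,\dots,s_{3r}$ with $L/4<s_l<L/2$ and $\sum_ls_l=rL$. It asks whether the $s_l$ can be split into $r$ groups of sum $L$.

Attach $r$ directed paths, each with $2L$ followers, to one leader. Let the stock contain the value $l$ exactly $2s_l$ times, for $l=1,\dots,3r$, and the value $0$ once. A placement is controllable exactly when no value occurs on the followers of two different paths.

A partition gives such a placement, with $0$ at the leader. Conversely, take a controllable placement. If the leader has a value $l\neq0$, then only $l$ and $0$ occur an odd number of times among the followers. Each path has an even number of followers, so these two values lie on the same path. We may then exchange $0$ with the leader's value and keep controllability. With $0$ at the leader, the paths give the required partition. ∎

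## 5. Conclusion and future work

For nodes that differ by a local gain and satisfy (A), having $N-p$ distinct gains is necessary and sufficient for a controllable placement to exist on every accessible positive topology with $p$ leaders. The same number of distinct masses suffices under diffusive coupling. For $N$ distinct gains, the least possible number of controllable placements on topologies with unique shortest paths is exactly $p!\,(p+1)^{N-p}$. This lower bound also holds for almost all weights on any accessible graph.

Three questions are not settled here. For weights of both signs and followers at distance three or more, existence has been proved only under the conditions of Remark 4.1 or Theorem 4.3, and it may hold for all weights. The counting bound may likewise hold for all positive weights. Finally, the proofs give no polynomial-time method for finding the placement whose existence they guarantee, and Example 2 shows that random trials are not enough.
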